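# AN ADAPTIVE PINSKER THEOREM AND THE CAUCHY PROBLEM FOR THE LAPLACE EQUATION IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

We determine the price of adaptation, under quadratic loss, in Gaussian sequence models with arbitrary nondecreasing variances. Given a bound $\rho$ on the risk at zero, the least maximal risk over an ellipsoid with nondecreasing weights is the larger of Pinsker's bound and the value of a second convex program. One estimator attains it on all such ellipsoids at once. The result is nonasymptotic and holds up to a factor $1+O(\delta)$, a term $\delta\rho$, and a $\delta$-dependent multiple of the risk of the hardest single coordinate. We apply it to the Cauchy problem for the Laplace equation with data on a flat two-dimensional torus, or on any closed surface whose periodic geodesics have measure zero. Asymptotically minimax adaptation over an interval of depths of analyticity is then possible if and only if the area of the surface reaches an explicit critical value.

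*AMS subject classifications:* 62G05, 62G20, 62C20, 35R25.

*Keywords and phrases:* ill-posed problems, adaptive estimation, Pinsker's bound, exact constants.

## 1 Introduction

Golubev & Khasminskii (2001) found the exact asymptotics of the minimax risk in Hadamard's problem

$$\Delta_x u+u''_{yy}=0,\qquad u(x,0)=0,\qquad u'_y(x,0)=\varphi(x),\qquad x\in\Gamma,\tag{1}$$

when $\Gamma$ is a circle, $\varphi$ is observed in white noise, and $\varphi$ is analytic in a strip of known width. In the geophysical applications that motivate (1) the data lie on a surface. Moreover, the width of the strip represents the depth of the sources, and it is unknown. We ask what can be achieved without knowing it.

Let $\Gamma$ be a closed Riemannian manifold of dimension $d-1$, so that (1) is a problem in $d$ dimensions. Denote by $\lambda_1^2\le\lambda_2^2\le\dots$ the eigenvalues of $-\Delta_x$. In a real orthonormal eigenbasis the data are $z_k=\varphi_k+\varepsilon\xi_k$, where the $\xi_k$ are iid $\mathcal N(0,1)$. For a fixed $y>0$ the function $u(\cdot,y)$ has the coefficients $b(\lambda_k)\varphi_k$, where $b(\lambda)=\sinh(\lambda y)/\lambda$. We estimate it with the squared $\mathbf L_2(\Gamma)$ loss over the classes

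$$\Phi(L,D)=\Big\{\varphi:\ \sum_k\varphi_k^2\cosh(2L\lambda_k)\le D\Big\},\qquad L>y,\ D>0.\tag{2}$$

A rough count shows the role of the dimension. Put $\ell=\log(1/\varepsilon)$. The risk comes from the frequencies in a band of bounded width near $\ell/L$, and there are about $\ell^{d-2}$ of them. A least favourable signal therefore carries Kullback information of order $\ell^{d-2}$ in this band. If an estimator is also to be good for a larger $L$, it must ignore the band at $\varphi=0$, except with probability $\exp(-\mathrm{const}\cdot\ell)$. So it cannot react to information much smaller than $\ell$. The two quantities are of the same order exactly when $d=3$.

Sharp results are known on either side of this balance. Pinsker's (1980) bound is attained adaptively in the direct model (Efromovich & Pinsker (1984)) and for polynomially growing variances (Cavalier & Tsybakov (2002)). When the variances and the weights of the ellipsoid grow geometrically, as for $d=2$, adaptation costs a power of $\ell$ (Tsybakov (2000)). A sharp adaptive estimator for that case was constructed by Cavalier, Golubev, Lepski & Tsybakov (2004). For broader classes of operators there are oracle inequalities and rate results; see Cavalier & Golubev (2006), Golubev (2010) and Li & Werner (2023). A loss of the sharp constant in pointwise estimation of analytic functions was shown by Efromovich (1998). To our knowledge the exact adaptive $\mathbf L_2$ risk has been found neither for general spectra nor for $d=3$.

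In Section 2 we give one formula for this risk, with no assumption on the degree of ill-posedness. It is sharp whenever the contribution of any single coordinate is negligible. In Section 3 we evaluate it for (1). For $d=3$ adaptation costs nothing in the rate, while the constant undergoes a phase transition.

## 2 Main results

Suppose that we observe

$$X_k=\theta_k+\sigma_k\xi_k,\qquad 0<\sigma_1\le\sigma_2\le\dots,\tag{3}$$

and let $R_\theta(\widehat\theta)=\mathrm E_\theta\|\widehat\theta-\theta\|^2$, with the $\ell_2$ norm. By an *ellipsoid* we always mean a set

$$\Theta=\Big\{\theta:\ \sum_k a_k\theta_k^2\le1\Big\},\qquad 0<a_1\le a_2\le\dots\to\infty .$$

Its minimax risk is denoted by $r$. Consider the set of signal-to-noise profiles $S=\{s_k\ge0:\sum a_k\sigma_k^2s_k\le1\}$, and the Kullback divergence of $\mathcal N(0,1+s)$ from $\mathcal N(0,1)$,

$$I(s)=\tfrac12\big[s-\log(1+s)\big].$$

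Define

$$P=\sup_{s\in S}\sum_k\frac{\sigma_k^2s_k}{1+s_k},\qquad U(\tau)=\sup\Big\{\sum_k\sigma_k^2s_k:\ s\in S,\ \sum_kI(s_k)\le\tau\Big\}.$$

Here $P$ is Pinsker's bound, and $U(\tau)$ is the largest energy of a Gaussian signal that carries information at most $\tau$. For $\rho>0$ put

$$\mathcal R(\Theta,\rho)=\max\big\{P,\ U\big(\log(1+P/\rho)\big)\big\},\qquad \kappa=\max_k\min\{\sigma_k^2,\,1/a_k\}.\tag{4}$$

Up to an absolute factor, $\kappa$ is the minimax risk of the hardest single coordinate.

We now construct the estimator. Fix $\delta\in(0,1/20]$. Split the indices into *bands* $\{k: v/(1+\delta)<\sigma_k^2\le v\}$, where $v$ runs over the integer powers of $1+\delta$. Number the elements of each band $j=1,2,\dots$ in increasing order. Split the band into *blocks*, namely the nonempty sets $\{(1+\delta)^l\le j<(1+\delta)^{l+1}\}$, $l\ge0$.

Let $J_i$ be the blocks, $n_i$ their sizes, and $v_i$ the corresponding values of $v$. With $[x]_+=\max(0,x)$, put

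$$Y_i=\sum_{k\in J_i}\frac{X_k^2}{\sigma_k^2},\qquad \widehat e_i=[Y_i-n_i]_+,\qquad g_i(x)=n_iI(x/n_i),\qquad t_i=\frac{\delta^3n_i}{4}+M,$$

where $M$ is a constant. Call block $i$ *active* if $\widehat e_i\ge t_i$. For a set $F$ of blocks let $V(F)=\sum_{i\in F}v_in_i$. Let $\widehat F$ maximize

$$(1-6\delta)\sum_{i\in F}g_i(\widehat e_i)-\log\big(\rho+V(F)\big)\tag{5}$$

over the finite sets of active blocks, with ties broken in a fixed order. We shall see that the maximum is attained almost surely. Finally, for $k\in J_i$, set

$$\theta^*_k=[1-n_i/Y_i]_+X_k\,\mathbf 1\{i\in\widehat F\}.$$

Thus the blocks are selected by a log-likelihood ratio penalized by the logarithm of their total variance. The estimator does not depend on $\Theta$.

**Theorem 2.1** *There is an absolute constant $c$, and for each $\delta\in(0,1/20]$ there are constants $M$ and $C(\delta)$ depending only on $\delta$, such that the following holds for every model (3), every $\rho>0$ and every ellipsoid $\Theta$.*

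*(i) Any estimator with $R_0(\widehat\theta)\le\rho$ satisfies*

$$\sup_{\theta\in\Theta}R_\theta(\widehat\theta)\ge(1-c\delta)\,\mathcal R(\Theta,\rho)-C(\delta)\kappa .$$

*(ii) The estimator $\theta^*$ satisfies $R_0(\theta^*)\le\delta\rho$ and*

$$\sup_{\theta\in\Theta}R_\theta(\theta^*)\le(1+c\delta)\,\mathcal R(\Theta,\rho)+C(\delta)\kappa+\delta\rho .$$

**Proof** The lower bound combines Pinsker's Gaussian prior with a change of measure in the manner of Lepski (1990) and Brown & Low (1996). Stein shrinkage on slowly growing blocks is used as in Cavalier & Tsybakov (2002). The calibration of $\chi^2$ deviations by the logarithm of a variance ratio goes back to Cavalier & Golubev (2006) and Golubev (2010). Throughout the proof $c$ denotes absolute constants and $C$ denotes constants depending only on $\delta$.

*Step 1. Properties of $P$ and $U$.* Since $2I(s)=\int_0^s t(1+t)^{-1}dt$, the function $I$ is convex and increasing, $I(s)/s^2$ decreases, and

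$$\frac{s^2}{4(1+s)}\le I(s)\le\frac{s^2}{4}.\tag{6}$$

Convexity gives $U(x\tau)\le xU(\tau)$ for $x\ge1$. Profiles with one nonzero coordinate show that $\kappa\le2P$. For $s\in S$ we have $\sigma_k^2s_k\le1/a_k$, hence

$$\sigma_k^2s_k\le\kappa\max(1,s_k).\tag{7}$$

If $s_k>\delta$, the right-hand side is at most $C\kappa I(s_k)$. If $s_k\le\delta$, then $s_k\le(1+\delta)s_k/(1+s_k)$. Therefore

$$U(\tau)\le(1+\delta)P+C\kappa\tau.\tag{8}$$

Let $C_0$ depend only on $\delta$. Using $U(x\tau)\le xU(\tau)$ when $\delta\tau\ge C_0$, and (8) otherwise, we get

$$U\big((1+16\delta)\tau+C_0\big)\le(1+17\delta)\max\{P,U(\tau)\}+C\kappa.\tag{9}$$

Recall Pinsker's filter $h_k=[1-\nu\sqrt{a_k}]_+$, where $\nu>0$ is such that $s^\circ_k=h_k/(1-h_k)$ satisfies $\sum a_k\sigma_k^2s^\circ_k=1$. The sequence $h_k$ is nonincreasing, and $(1-h_k)^2\le\nu^2a_k$, with equality when $h_k>0$. So for all $s\in S$

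$$\sum_k\sigma_k^2\big[(1-h_k)^2s_k+h_k^2\big]\le\sum_k\sigma_k^2\big[(1-h_k)^2s^\circ_k+h_k^2\big]=\sum_k\frac{\sigma_k^2s_k^\circ}{1+s_k^\circ}\le P.\tag{10}$$

In particular $r\le P$.

The next property explains why (4) contains a maximum rather than a sum. Let $\tau>0$ and $s\in S$. Suppose that $s_k\le\delta^3$ on a set $G$, and that $\sum_{k\notin G}I(s_k)\le\tau$. We claim that

$$\sum_k\sigma_k^2s_k\le(1+c\delta)\max\{P,U(\tau)\}.\tag{11}$$

Denote this maximum by $R$, and note that $\sum_G\sigma_k^2s_k\le2P$. The set $K=\{k:\sigma_k^2\le\delta R/\tau\}$ is an initial segment of the indices.

Suppose first that $\sum_K\sigma_k^2\ge R/\delta^2$. For $k\notin K$, (10) gives $h_k^2\sum_K\sigma_j^2\le P$, so $h_k\le\delta$ and $s_k\le(1-\delta)^{-2}(1-h_k)^2s_k$. For $k\in K$ we use

$$s_k=\frac{s_k}{1+s_k}+\frac{s_k^2}{1+s_k}\le(1-h_k)^2s_k+h_k^2+\frac{s_k^2}{1+s_k}.$$

The last term is at most $\delta^3s_k$ on $G$ and at most $4I(s_k)$ off $G$. By (10) the sum in (11) is at most $(1-\delta)^{-2}P+2\delta^3P+4\delta R$.

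Suppose now that $\sum_K\sigma_k^2<R/\delta^2$. Then $G\cap K$ contributes at most $\delta R$ to the sum. Moreover,

$$\sum_{G\setminus K}I(s_k)\le\frac{\delta^3}{4}\cdot\frac{\tau}{\delta R}\cdot2P\le\delta\tau .$$

So the indices outside $G\cap K$ contribute at most $U((1+\delta)\tau)\le(1+\delta)R$. This proves (11).

*Step 2. The lower bound.* Take a finitely supported $s\in S$. Call $k$ *heavy* if $a_k\sigma_k^2s_k>\delta^3$. There are at most $\delta^{-3}$ heavy indices. Put $\tilde s_k=0$ for them and $\tilde s_k=(1-\delta)s_k$ for the others. Let the $\theta_k\sim\mathcal N(0,\sigma_k^2\tilde s_k)$ be independent. The sum $\sum a_k\theta_k^2$ has mean at most $1-\delta$ and variance at most $2\delta^3$, so $\Pr\{\theta\notin\Theta\}\le2\delta$.

The posterior variances $w_k=\sigma_k^2\tilde s_k/(1+\tilde s_k)$ do not exceed $\kappa$, by (7). Their sum $w$ is at least $(1-\delta)\sum\sigma_k^2s_k/(1+s_k)-C\kappa$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure (Anderson (1955)). Hence, if $w>0$, any estimator satisfies

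$$\Pr\{\|\widehat\theta-\theta\|^2\le(1-\delta)w\}\le\Pr\Big\{\sum w_k\xi_k^2\le(1-\delta)w\Big\}\le\frac{2\kappa}{\delta^2w}.$$

The maximal risk over $\Theta$ is at least $\mathrm E\|\widehat\theta-\theta\|^2\mathbf 1\{\theta\in\Theta\}\ge(1-3\delta)w-C\kappa$. Consequently

$$r\ge(1-c\delta)P-C\kappa.\tag{12}$$

Now let $\tau=\log(1+P/\rho)$ and $U=U(\tau)$. By (8) and (12) we may assume that $U>P$ and that $\tau$ exceeds any prescribed constant depending on $\delta$. We may assume the same of $U/\kappa$, since otherwise (i) is trivial.

Take a finitely supported $s\in S$ with $\sum I(s_k)\le\tau$ and $\sum\sigma_k^2s_k\ge(1-\delta)U$. Choose $s_*\ge1$, depending on $\delta$, so that $I(x)\ge(1-\delta)x/2$ for $x\ge s_*$. Put $\tilde s_k=(1-2\delta)s_k$ and define independent $\theta_k$ as follows:

- if $s_k>s_*$, then $\theta_k=\sigma_k\sqrt{\tilde s_k}$;
- if $s_k\le s_*$ and $k$ is heavy, then $\theta_k=0$;
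- otherwise $\theta_k\sim\mathcal N(0,\sigma_k^2\tilde s_k)$.

As before, $\Pr\{\theta\notin\Theta\}\le2\delta$. By (7), $\|\theta\|^2$ has mean at least $(1-3\delta)U-C\kappa$ and variance at most $C\kappa U$. Since $U/\kappa$ is large, $\Pr\{\|\theta\|^2<(1-4\delta)U\}\le\delta$.

Let $\Lambda$ be the log-likelihood ratio of the marginal law of $X$ to its law at $\theta=0$. Under the marginal law, a coordinate of the first kind contributes to $\Lambda$ the mean $\tilde s_k/2$ and the variance $\tilde s_k$. One of the third kind contributes the mean $I(\tilde s_k)$ and the variance $\tilde s_k^2/2$. Thus $\mathrm E\Lambda\le(1-\delta)\tau$ and $\operatorname{Var}\Lambda\le C\tau$.

At $\theta=0$ the event $\mathcal A=\{\|\widehat\theta\|^2>\delta^2U\}$ has probability at most $\rho/(\delta^2P)$. Splitting according to whether $\Lambda>(1-\delta/2)\tau$, we obtain for large $\tau$

$$\Pr(\mathcal A)\le\frac C\tau+\frac{\exp((1-\delta/2)\tau)}{\delta^2(\exp\tau-1)}\le\delta .$$

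So with probability at least $1-4\delta$ we have $\theta\in\Theta$ and $\|\widehat\theta-\theta\|\ge(\sqrt{1-4\delta}-\delta)\sqrt U$. This proves (i).

*Step 3. Reduction to blocks.* For $k\in J_i$ put $\sigma_k'^2=v_i$ and $a'_k=a_{\min J_i}/(1+\delta)$. These sequences are nondecreasing. Let $S',P',U',\kappa'$ be the corresponding quantities. We claim that

$$P'\le(1+\delta)^2P,\qquad U'(\cdot)\le(1+\delta)^2U(\cdot),\qquad\kappa'\le(1+\delta)\kappa.\tag{13}$$

The last inequality is immediate. For the other two take $s\in S'$ and work in one band, with its own numbering. Let $s(x)=s_j$ on $(j-1,j]$, let $s(x)=0$ beyond the band, and put

$$\tilde s_l=\int_{l-1}^{l}s\big((1+\delta)x\big)\,dx .$$

Each $s_j$ enters these averages with total weight $1/(1+\delta)$. It enters $\tilde s_l$ only if $l-1<j/(1+\delta)$, and then $l$ does not exceed the first element of the block of $j$. Hence $\tilde s\in S$, and $\sum\sigma_k^2\tilde s_k\ge(1+\delta)^{-2}\sum\sigma_k'^2s_k$. Jensen's inequality gives the same inequality for the concave function $s/(1+s)$, and also $\sum I(\tilde s_k)\le\sum I(s_k)$. This proves (13).

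From now on fix $\theta\in\Theta$ and put

$$e_i=\sum_{k\in J_i}\theta_k^2/\sigma_k^2,\qquad p_i=\frac{n_ie_i}{n_i+e_i}.$$

The profile equal to $e_i/n_i$ on $J_i$ belongs to $S'$. Therefore

$$\sum_iv_ip_i\le P',\qquad v_i\min(1,e_i)\le\kappa'.\tag{14}$$

In each band the block sizes grow geometrically, apart from a bounded number of initial blocks and the last one. So $\sum1/n_i\le C$ over each band, and

$$\sum_{i:\,v_i\le x}v_i/n_i\le Cx.\tag{15}$$

We shall take $M\ge\delta^{-2}$. Call block $i$ *loud* if $e_i>\delta^2t_i$, and *quiet* otherwise. A loud block has $e_i\ge1$ and $p_i\ge\delta^5n_i/8$. By (14),

$$v_i\le\kappa'\ \text{ for loud } i,\qquad\sum_{\rm loud}v_in_i\le8\delta^{-5}P'.\tag{16}$$

In particular there are finitely many loud blocks.

*Step 4. Estimates for one block.* We omit the index $i$. Write the normalized data of the block as $x=\vartheta+\xi\in\mathbf R^n$, so that $|\vartheta|^2=e$ and $|x|^2=Y$. Let $\langle\vartheta,\xi\rangle=\sqrt e\,\zeta$, with $\zeta\sim\mathcal N(0,1)$. Put

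$$\chi=|\xi|^2-n,\qquad \Delta=2\sqrt e\,|\zeta|+|\chi|,\qquad\omega=4\zeta^2+\chi^2/n .$$

Then $\mathrm E\omega=6$ and

$$|Y-n-e|\le\Delta,\qquad|\langle x,\xi\rangle-n|\le\Delta,\qquad\Delta^2\le(n+e)\omega.\tag{17}$$

The multiplier $\widehat h=[1-n/Y]_+$ minimizes $(1-h)^2Y+2hn$ over $h\in[0,1]$. The loss $|hx-\vartheta|^2$ differs from this function by $2h(\langle x,\xi\rangle-n)$ and a term free of $h$. So for every $h\in[0,1]$

$$|\widehat hx-\vartheta|^2-|hx-\vartheta|^2\le2|\widehat h-h|\Delta-Y(\widehat h-h)^2\le\min(\Delta^2/Y,\,2\Delta)\le4\omega .$$

In the last inequality we use the first term of the minimum if $\Delta\le(n+e)/2$, and the second otherwise. For $h=e/(n+e)$ we have $(1-h)^2e+h^2n=p$, and the Cauchy–Schwarz inequality gives $|hx-\vartheta|^2\le p+\sqrt{p\omega}$. Also $|\widehat hx|^2=\widehat e^{\,2}/(n+\widehat e)\le4g(\widehat e)$ by (6). We obtain the two bounds

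$$|\widehat hx-\vartheta|^2\le(1+\delta)p+C\omega,\qquad|\widehat hx-\vartheta|^2\le(1+\delta)e+8g(\widehat e)/\delta.\tag{18}$$

We also need the tail estimate

$$\Pr\{\widehat e\ge t\}\le\exp\big(-(1-3\delta)g(t)\big)\qquad\text{if } t>0,\ e\le\delta^2t.\tag{19}$$

Indeed, apply Markov's inequality to $\exp(hY/2)$, $0\le h<1$. The logarithm of the probability is at most

$$-\Big[\frac{h(n+t)}2+\frac n2\log(1-h)\Big]+\frac{he}{2(1-h)} .$$

The bracket is concave in $h$, vanishes at $0$, and equals $g(t)$ at $t/(n+t)$. At $h=(1-\delta)t/(n+t)$ it is therefore at least $(1-\delta)g(t)$. The last term is then at most $\delta t^2/(2(n+t))\le2\delta g(t)$, which gives (19).

*Step 5. Quiet blocks that are selected.* Put $Z_i=g_i(\widehat e_i)\mathbf 1\{i\text{ is active}\}$ and $B=\rho+2P'$. We show that $M$ can be chosen, depending only on $\delta$, so that

$$\frac8\delta\,\mathrm E\sum_{\text{quiet } i\in\widehat F}v_iZ_i\le\delta B.\tag{20}$$

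In this step the constants $C$ do not depend on $M$. Let $q_i=\delta^{-1}\exp(-\delta g_i(t_i))$. For quiet $i$, integration of (19) gives

$$\mathrm E\exp\big((1-4\delta)Z_i\big)\mathbf 1\{i\text{ is active}\}\le q_i.\tag{21}$$

By (6), $g_i(t_i)\ge\delta^3t_i/32$. Let $q$ be the supremum over the bands of $\sum n_i^2q_i$. Since $\sum1/n_i\le C$ over a band, $q\le C\exp(-\delta^4M/32)$. So $q$ is as small as we wish, and we assume $q\le1$.

Call a block *low* if $v_i\le B$, and *high* otherwise. All high blocks are quiet, because $\kappa'\le2P'$. By (21), the sum of $v_i\,\mathrm EZ_i$ over the low quiet blocks is at most $CqB$.

Let $V_0$ be the sum of $v_in_i$ over the low active blocks. Its loud part is bounded by (16). Its quiet part has mean at most $CqB$ and variance at most $CqB^2$. Hence $\mathrm E(\rho+V_0)^2\le CB^2$.

Let $x_1<x_2<\dots$ be the powers of $1+\delta$ exceeding $B$, and let $T_j$ be the sum of $Z_i$ over $B<v_i\le x_j$. These sums are independent of $V_0$, and by (21)

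$$\mathrm E\exp((1-4\delta)T_j)\le\exp(qj).$$

For small $q$ it follows that $\sum_jx_j^{-1}\exp((1-4\delta)T_j)$ has finite mean. Thus $(1-6\delta)T_j-\log x_j\to-\infty$ almost surely. Each band has almost surely finitely many active blocks. So the maximum in (5) is attained.

Suppose that $\widehat F$ contains high blocks, and that $x_j$ is the largest $v_i$ among them. Comparing $\widehat F$ with its low part in (5), we find

$$\exp\big((1-6\delta)T_j\big)\ge x_j/(\rho+V_0).$$

We raise this to the power $1+\delta$ and use $\delta T_j\le\exp(\delta T_j)-1$. The sum of $v_iZ_i$ over the high blocks of $\widehat F$ is then at most

$$x_jT_j\le\delta^{-1}x_j^{-\delta}(\rho+V_0)^{1+\delta}\big[\exp((1-4\delta)T_j)-1\big].$$

Summing over all $j$, we see that its expectation is at most

$$CB\sum_{j\ge1}(1+\delta)^{-\delta(j-1)}\big[\exp(qj)-1\big].$$

The series tends to zero with $q$. This proves (20), and $M$ is now fixed.

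*Step 6. The upper bound.* Let $F_1$ be the set of loud blocks in $\widehat F$. By (18),

$$\|\theta^*-\theta\|^2\le(1+\delta)\Big[\sum_{i\in F_1}v_ip_i+\sum_{i\notin F_1}v_ie_i\Big]+C\sum_{\rm loud}v_i\omega_i+\frac8\delta\sum_{\text{quiet } i\in\widehat F}v_iZ_i.\tag{22}$$

By (15), (16) and the Cauchy–Schwarz inequality, $\sum_{\rm loud}v_i\le C\sqrt{P'\kappa'}$. So any term of the form $C\sum_{\rm loud}v_i\omega_i$ has expectation at most $\delta P'+C\kappa'$.

Let $G$ consist of the blocks outside $F_1$ with $e_i\le\delta^3n_i$. The other blocks outside $F_1$ are of three kinds.

- Blocks with $e_i\le2t_i$. They satisfy $\delta^3n_i<e_i\le4M$, and $v_i\le\delta^{-3}\kappa'$ by (14). By (15) the sum of their $v_ie_i$ is at most $C\kappa'$.
- Blocks with $e_i>2t_i$ and $\widehat e_i<(1-\delta)e_i$. They are loud, and (17) gives $\delta^2e_i^2\le(n_i+e_i)\omega_i$. So $e_i\le C\omega_i$.
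- The remaining blocks, which form a set $H$. They are loud and active, lie outside $\widehat F$, and satisfy $g_i(e_i)\le(1-\delta)^{-2}Z_i$.

Comparing $\widehat F$ with $\widehat F\cup H$ in (5) and using (16), we get

$$\sum_{i\in H}g_i(e_i)\le(1+16\delta)\log\Big(1+\frac{8\delta^{-5}P'}{\rho+V(\widehat F)}\Big).\tag{23}$$

It remains to bound $\Sigma=\sum_{F_1}v_ip_i+\sum_{G\cup H}v_ie_i$. We do so for each outcome separately.

If $V(\widehat F)\ge\delta P'$, the right-hand side of (23) is at most $C$. By (6), $e_i-p_i\le4g_i(e_i)$. Together with (16) this gives $\sum_Hv_i(e_i-p_i)\le C\kappa'$. On $G$ we have $e_i\le(1+\delta)p_i$. Hence, by (14), $\Sigma\le(1+\delta)P'+C\kappa'$.

If $V(\widehat F)<\delta P'$, then $\sum_{F_1}v_ip_i\le\delta P'$. The right-hand side of (23) is at most $\tau'=(1+16\delta)\log(1+P/\rho)+C$. We apply (11) in the primed model to the profile equal to $e_i/n_i$ on $G\cup H$ and to zero elsewhere. This gives $\Sigma\le(1+c\delta)\max\{P',U'(\tau')\}$.

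In both cases (13) and (9) yield $\Sigma\le(1+c\delta)\mathcal R(\Theta,\rho)+C\kappa$. Taking expectations in (22) and using (20), we obtain the second inequality of (ii). Since $P$, $U$ and $\kappa$ do not exceed $1/a_1$, the first follows from the second by letting $a_1\to\infty$. ∎

**Remark 2.1** Let $\widehat\theta$ be any estimator with $0<R_0(\widehat\theta)<\infty$, and construct $\theta^*$ with $\rho=R_0(\widehat\theta)$ and a small $\delta$. After enlarging the constants, Theorem 2.1 gives

$$\sup_\Theta R_\theta(\theta^*)\le(1+c\delta)\sup_\Theta R_\theta(\widehat\theta)+C(\delta)\kappa$$

for all ellipsoids simultaneously. To this accuracy the trade-offs between ellipsoids, nested or not, are governed by one number, the risk at zero. The term $C(\delta)\kappa$ limits the theorem when one coordinate carries a fixed fraction of the risk. This is the situation in the nonadaptive problem of Golubev & Khasminskii (2001), where a nonlinear limit problem replaces Pinsker's bound.

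**Corollary 2.1** *Let the model (3) and a family $\mathcal F$ of ellipsoids depend on $\varepsilon\to0$. Assume that $\sup_{\mathcal F}\kappa/P\to0$ and that $\rho=\inf_{\mathcal F}P>0$. An estimator whose maximal risk is $(1+o(1))r$ uniformly over $\mathcal F$ exists if and only if*

$$\limsup_{\varepsilon\to0}\ \sup_{\mathcal F}\ U\big(\log(1+P/\rho)\big)/P\le1 .$$

**Proof** By (10) and (12), $r/P\to1$ uniformly. Sufficiency follows from Theorem 2.1(ii), with $\delta\to0$ slowly. Conversely, such an estimator eventually has $R_0\le2\rho$. By Theorem 2.1(i), $\mathcal R(\Theta,2\rho)\le(1+o(1))P$ uniformly. Replacing $2\rho$ by $\rho$ increases the argument of $U$ by at most $\log2$, and (9) completes the proof. ∎

By (8), the condition holds if $\kappa\log(1+P/\rho)=o(P)$ uniformly. For Sobolev ellipsoids and polynomially growing variances, $\kappa/P$ is of the order of a positive power of $\varepsilon$. This accounts for the known fact that adaptation is free there.

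## 3 Asymptotic behavior of the adaptive risk

We return to (1). It is the model (3) with $\theta_k=b(\lambda_k)\varphi_k$, and (2) is the ellipsoid given by

$$\sigma_k=\varepsilon b(\lambda_k),\qquad a_k=\frac{\cosh(2L\lambda_k)}{Db^2(\lambda_k)} .$$

Both sequences are nondecreasing, because $0\le(\log b)'(\lambda)\le y\tanh(\lambda y)$. Denote the minimax risk by $r_\varepsilon(L,D)$, and put $\alpha=y/L$.

Suppose we know only that $L<L_1$, where $y<L_1\le\infty$. We shall see that $r_\varepsilon(L,D)=\varepsilon^{2(1-y/L)+o(1)}$. Since zero belongs to every class, an estimator attaining this exponent for all $L<L_1$ close to $L_1$ must satisfy

$$R_0(\widehat u)\le\varepsilon^{2(1-y/L_1)+o(1)}.\tag{24}$$

Accordingly, let $\rho_\varepsilon=\varepsilon^{2(1-y/L_1)}$, and let $\mathcal R_\varepsilon(L,D)$ be the quantity (4) with $\rho=\rho_\varepsilon$. Let $u^*$ be the estimator of Section 2 with this $\rho$, and with $\delta\to0$ so slowly that $C(\delta)\le\log\ell$. It uses neither $L$ nor $D$.

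**Theorem 3.1** *Let $\Gamma$ be any closed manifold of dimension $d-1\ge1$. For all fixed $L\in(y,L_1)$ and $D>0$, as $\varepsilon\to0$,*

$$\sup_{\Phi(L,D)}R_\varphi(u^*)=(1+o(1))\,\mathcal R_\varepsilon(L,D),$$

*and every estimator satisfying (24) has maximal risk at least $(1+o(1))\mathcal R_\varepsilon(L,D)$. The ratio $\mathcal R_\varepsilon/r_\varepsilon$ is of order $\ell^{1-\alpha}$ if $d=2$, is bounded if $d=3$, and tends to $1$ if $d\ge4$.*

**Proof** In this section constants may depend on $\Gamma,y,L,L_1,D$. For $1\le x\le\ell^d$ define $W(x)$ by $\varepsilon^2x\cosh(2LW(x))=D$. Then $W(x)\sim\ell/L$, and uniformly in $x$

$$\psi(x):=\varepsilon^2x\,b^2(W(x))=(1+o(1))\frac{DL^2}{2\ell^2}\Big(\frac{\varepsilon^2x}{2D}\Big)^{1-\alpha}.\tag{25}$$

If $\lambda_k\ge W(x)$, then $1/a_k\le\psi(x)$. If $\lambda_k\le W(x)$, then $\sigma_k^2\le\psi(x)/x$ and $a_k\sigma_k^2\le1/x$. In particular $\kappa\le\psi(1)$.

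The number of $\lambda_k\le\lambda$ is $c_\Gamma\lambda^{d-1}+O(\lambda^{d-2})$ (Hörmander (1968)). Put $\mu=\ell^{d-2}$ and let $W\asymp\ell$. Each unit interval below $W$ contains $O(\mu)$ frequencies. For a large constant $T_0$, the number of frequencies in $[W-T_0,W]$ is of order $\mu$. Also $b^2(\lambda-t)\le C\exp(-yt)b^2(\lambda)$ for $0\le t\le\lambda$, and (6) implies $s\le2\sqrt{I(s)}+4I(s)$. Therefore, whenever $\sum I(s_k)\le\tau$,

$$\sum_{\lambda_k\le W}\sigma_k^2\le C\mu\,\varepsilon^2b^2(W),\qquad\sum_{\lambda_k\le W}\sigma_k^2s_k\le C\big(\sqrt{\mu\tau}+\tau\big)\varepsilon^2b^2(W).\tag{26}$$

For $\tau\asymp\ell$ we deduce that

$$P\asymp\psi(\mu),\qquad C^{-1}\psi(\tau)\le U(\tau)\le C\psi\big(\sqrt{\mu\tau}+\tau\big).\tag{27}$$

The upper bounds follow by splitting the sums at $W(\mu)$ and at $W(\sqrt{\mu\tau}+\tau)$. For the lower bound on $P$, take $s_k$ equal to a small constant on $[W(\mu)-T_0,W(\mu)]$. For that on $U$, take $s_k=\tau$ at one frequency in $[W(\tau)-T_0,W(\tau)]$.

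It follows that

$$\tau_\varepsilon:=\log(1+P/\rho_\varepsilon)=(2+o(1))\,y\,(1/L-1/L_1)\,\ell.\tag{28}$$

Thus $\mathcal R_\varepsilon\ge C^{-1}\ell^{1-\alpha}\kappa$ and $\rho_\varepsilon=o(\mathcal R_\varepsilon)$, so the remainders in Theorem 2.1 are negligible. This proves the assertion on $u^*$.

For an estimator satisfying (24), use $\rho=\max(R_0,\rho_\varepsilon)$. This changes $\tau_\varepsilon$, and hence $U(\tau_\varepsilon)$, by a factor $1+o(1)$. The lower bound follows from Theorem 2.1(i).

Finally, if $d\ge3$ then $\kappa=o(P)$, and $r_\varepsilon\sim P$ by (12). If $d=2$, testing $\theta_k=\pm\sigma_k$ at one frequency in $[W(1)-T_0,W(1)]$ gives $r_\varepsilon\asymp\psi(1)\asymp P$. The last assertion now follows from (25) and (27). ∎

The case $d=2$ recovers the loss found by Tsybakov (2000). We now compute the limit for $d=3$. Let $A$ be the area of $\Gamma$, and assume that

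$$\#\{k:\lambda_k\le\lambda\}=\frac{A\lambda^2}{4\pi}+o(\lambda).\tag{29}$$

This holds whenever the periodic geodesics have measure zero (Duistermaat & Guillemin (1975)), in particular on flat tori.

Put $f(h)=-h-\log(1-h)$ and $\bar p=1/\max_{0\le t\le1}(t^\alpha-t)$. For $0<p<\bar p$ define

$$F_\alpha(p)=\frac{\alpha(1+\alpha)}{(1-\alpha)^2}\int_0^1f\big(p(t^\alpha-t)\big)\frac{dt}t,\qquad Q_c(\alpha)=\sup_{0<p<\bar p}\big[p-F_\alpha(p)\big].$$

Let

$$Q=\frac{16\pi y^2L(L+y)}{A(L-y)^2}\Big(1-\frac L{L_1}\Big).$$

**Theorem 3.2** *Let $d=3$ and assume (29). For all fixed $L\in(y,L_1)$ and $D>0$, as $\varepsilon\to0$,*

$$r_\varepsilon(L,D)=(1+o(1))\frac{DL^3}{2y\ell^2}\left[\frac{(L-y)A\,\varepsilon^2\ell}{8\pi(L+y)L^2D}\right]^{1-\alpha},\tag{30}$$

$$\frac{\mathcal R_\varepsilon(L,D)}{r_\varepsilon(L,D)}\to\Pi=\max\left\{1,\ \inf_{0<p<\bar p}\Big(\frac{Q+F_\alpha(p)}p\Big)^{1-\alpha}\right\}.\tag{31}$$

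*We have $\Pi=1$ if and only if $Q\le Q_c(\alpha)$, and $0.45<Q_c(\alpha)\le1$.*

*Consequently, for $y<L_0<L_1\le\infty$, an estimator that is asymptotically minimax on every $\Phi(L,D)$ with $L_0<L<L_1$ and $D>0$ exists if and only if*

$$A\ge\sup_{L_0<L<L_1}\frac{16\pi y^2L(L+y)}{(L-y)^2\,Q_c(y/L)}\Big(1-\frac L{L_1}\Big).\tag{32}$$

*The right-hand side is finite and positive.*

**Proof** We renormalize around the critical frequency, as in Golubev & Khasminskii (2001). Put

$$m=\frac{A\ell}{4\pi L^2},\qquad W=W(m),\qquad\psi=\psi(m),\qquad x_k=\exp\big(2L(\lambda_k-W)\big).$$

By (28), $2\tau_\varepsilon/m\to\beta=16\pi yL(1-L/L_1)/A$. On a fixed window $|\lambda_k-W|\le T$ we have, uniformly,

$$\sigma_k^2\sim\psi x_k^\alpha/m,\qquad a_k\sigma_k^2\sim x_k/m .$$

By (29), the measure with masses $1/m$ at the points $x_k$ converges to $dx/x$ on compact subintervals of $(0,\infty)$.

The frequencies above the window contribute at most $C\psi\exp(-2(L-y)T)$ to $P$ or $U(\tau_\varepsilon)$. By (26), those below it contribute at most $C\psi\exp(-yT)$. We may therefore pass to integrals on the window and then let $T\to\infty$.

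For $P$, let $x_0=(1+\alpha)/(1-\alpha)$. For all $s\ge0$,

$$\frac{x^\alpha s}{1+s}\le x_0^{\alpha-1}xs+\Big[x^{\alpha/2}-(x_0^{\alpha-1}x)^{1/2}\Big]_+^2 .$$

Summing over the window gives

$$\limsup P/\psi\le x_0^{\alpha-1}+x_0^\alpha\,\frac{(1-\alpha)^2}{\alpha(1+\alpha)}=\frac{x_0^{\alpha-1}}\alpha .$$

The pointwise inequality is an equality for $s(x)=[(x/x_0)^{(\alpha-1)/2}-1]_+$, and $\int s\,dx=1$. For $0<\eta<1$ and small $\varepsilon$, the profile equal to $(1-\eta)s(x_k)$ on the window and to zero elsewhere belongs to $S$. Letting $T\to\infty$ and $\eta\to0$, we conclude that $P/\psi\to x_0^{\alpha-1}/\alpha$. With (25) this gives (30).

For $U$, take $0<p<\bar p$ and $z>0$, and put $h(x)=p\,[(x/z)^\alpha-x/z]_+$. For all $s\ge0$,

$$p\big[(x/z)^\alpha-x/z\big]s\le2I(s)+f(h(x)),\tag{33}$$

with equality for $s(x)=h(x)/(1-h(x))$. Summing (33) gives

$$\limsup\frac{U(\tau_\varepsilon)}\psi\le z^{\alpha-1}+\frac{z^\alpha}p\Big[\beta+\int_0^1f\big(p(t^\alpha-t)\big)\frac{dt}t\Big].\tag{34}$$

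The integral $\int2I(s(x))\,dx/x$ does not depend on $z$. It increases continuously from $0$ to $\infty$ as $p$ runs over $(0,\bar p)$, since $1-h$ has a double zero at $p=\bar p$. Choose $p$ so that this integral equals $\beta$, and then $z$ so that $\int s\,dx=1$. The profiles $(1-\eta)s(x_k)$ on the window show that, for this pair, $U(\tau_\varepsilon)/\psi$ converges to the right-hand side of (34). Since (34) holds for every pair, the limit is the infimum over $p$ and $z$.

Note that $\beta=Q(1-\alpha)^2/(\alpha(1+\alpha))$. Hence the minimum of the right-hand side of (34) over $z$ equals

$$\frac{x_0^{\alpha-1}}\alpha\Big(\frac{Q+F_\alpha(p)}p\Big)^{1-\alpha}.$$

This proves (31). As the infimum is attained, it also shows that $\Pi=1$ exactly when $Q\le Q_c(\alpha)$.

To bound $Q_c$, observe that

$$\int_0^1(t^\alpha-t)^2\,\frac{dt}t=\frac{(1-\alpha)^2}{2\alpha(1+\alpha)} .$$

From $f(h)\ge h^2/2$ we get $F_\alpha(p)\ge p^2/4$, so $Q_c\le1$. For $p<1$ and $0\le w\le1$ we have $f(pw)\le w^2f(p)$, so $F_\alpha(p)\le f(p)/2$. Taking $p=2/3$ gives $Q_c\ge1-\frac12\log3>0.45$.

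Finally, (32) says that $\Pi=1$ for all $L\in(L_0,L_1)$. In that case $u^*$ is asymptotically minimax on all these classes. Conversely, an estimator that is asymptotically minimax on all of them satisfies (24), and Theorem 3.1 forces $\Pi=1$. ∎

**Remark 3.1** For $y=L/2$ the answer is elementary. Write $p=4\sin^2\gamma$, $0<\gamma<\pi/2$. The power series of $\arcsin^2$ gives $F_{1/2}(p)=12(\gamma^2-\sin^2\gamma)$, and minimizing in (31) we find

$$\Pi^2=\max\Big\{1,\ \frac{6\gamma}{\sin2\gamma}-3\Big\},\qquad\text{where}\quad\gamma(\tan\gamma-\gamma)=\frac{2\pi L^2}A\Big(1-\frac L{L_1}\Big).$$

Here $Q_c\approx0.79$. If no upper bound on the depth is available, adaptation at this depth is free exactly when $A/L^2$ reaches a constant close to $95$.

**Remark 3.2** The two phases have different least favourable signals. For $Q<Q_c$ it is Pinsker's Gaussian field, whose signal-to-noise ratio decreases with the frequency. For $Q>Q_c$ it is the Gaussian field with the ratio $h/(1-h)$ from (33). This ratio tends to zero at low frequencies and vanishes at high ones, so the field is confined to a band and is not revealed by its low-frequency coefficients.
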